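# How Far Convoy Scheduling Can Be Improved in the Half-batch Multiserver-job Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the half-batch multiserver-job (MSJ) model of Wang and Grosof, Poisson large jobs need all $n$ servers, and an endless supply of nonpreemptible one-server jobs uses the remaining capacity. For exponential small jobs, they describe the trade-off between response time and throughput by convoy policies. We determine how much a size-blind policy can gain over convoys when $n\ge2$ and small-job sizes have a general distribution with a finite third moment.

Let $\varepsilon$ be the fraction of the maximum small-job throughput that is given up, and let delay be the large-job mean response time in excess of its M/G/1 value. No policy improves on the delay of the best convoy mixture by more than a factor $55/\varepsilon$. For fixed $n$ and nonlattice sizes, as $\varepsilon\to0$, convoys are asymptotically optimal if and only if sizes are exponential, and they are within a constant factor of optimal if and only if the hazard rate is bounded. If the distribution has an absolutely continuous component, the optimal delay is $\Omega(\varepsilon^{-1+1/n})$, compared with $\Theta(1/\varepsilon)$ for convoys. Exponential jobs with any walltime cap attain this lower bound. We also find the order of the optimal delay for every Weibull distribution.

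## 1. Introduction

A supercomputer must be emptied before it can run a full-machine job. When running jobs cannot be preempted, servers sit idle while the last of them finish. Emptying the machine often wastes capacity, and emptying it rarely delays the large jobs.

Wang and Grosof [1] capture this tension in the half-batch MSJ model. Their $(k,n)$-convoy policy keeps every server busy with small jobs until $k$ large jobs are waiting, drains the machine, and serves large jobs until none remain. Their main theorem describes the Pareto frontier by mixtures of convoys when small jobs are exponential. In their simulations, convoys also beat every policy tested for Weibull shapes $1.5$ and $0.5$, and they conjecture that optimality extends beyond the exponential case.

With nonexponential sizes, however, the ages of the running jobs say something about the cost of a drain. A scheduler can wait for a cheap moment, and it can abandon a drain that is going badly. Convoys do neither. We therefore ask:

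> *For which small-job distributions can convoy policies be improved, and by how much?*

We first prove a lower bound on the delay of every size-blind policy, for all $n\ge2$, all stable arrival rates, and all size distributions with a finite third moment. It shows that a large improvement is possible only when the throughput loss $\varepsilon$ is small.

We then classify what happens as $\varepsilon\to0$, with $n$ and a nonlattice distribution fixed. For every nonexponential distribution, all sufficiently long convoys are strictly dominated. The improvement is unbounded exactly when the hazard rate is unbounded, which includes every nonexponential Weibull distribution. When sizes have an absolutely continuous component, the improvement is at most of order $\varepsilon^{-1/n}$, and this order is attained.

The Weibull case with decreasing hazard rate has an unexpected answer. An order-optimal policy waits until the ages of $n-1$ jobs lie on $n-1$ widely separated scales. For shape $1/2$, the optimal delay has order $\varepsilon^{-3/4}$ with two servers, $\varepsilon^{-9/10}$ with three, and $\varepsilon^{-21/22}$ with four. The main difficulty in the lower bound is to show that a policy cannot create such configurations more cheaply by inserting idle time.

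### 1.1. Outline

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 states the results and sketches the proofs. Section 5 applies them to particular distributions. Section 6 contains the proofs, with the convoy calculations in Appendix A.

## 2. Prior Work

### 2.1. The half-batch model

The closest work is [1], from which we take the model and the convoy policies. Its evidence for nonexponential sizes is numerical, and includes the observation that early clearing can beat convoys at Weibull shape $0.25$. We know of no earlier lower bound for this model with general small-job sizes. Our proofs do not use the optimality theorem of [1].

### 2.2. Nonpreemptive open models

Maguluri and Srikant [2] change schedules at refresh times, when servers happen to be empty. Psychas and Ghaderi [3] instead force a server to empty by stopping admissions. Chen et al. [4] analyze a queue-length rule for starting a drain when exponential jobs need either one server or all of them. Our policies lie between waiting for a refresh time and forcing one: they wait until a refresh is close, and then spend a little idle time trying to reach it.

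### 2.3. Vacation queues

To the large jobs, small-job service is a server vacation. We use the decomposition of Fuhrmann and Cooper [5], extended by Shanthikumar [6]. Kella [7] optimizes queue-length thresholds for ending a sequence of vacations. Here the scheduler also controls how each vacation is assembled from jobs on $n$ servers.

### 2.4. Renewal theory and index policies

Waiting for independent renewal processes to nearly coincide is a classical coupling technique [8], and the rounds in Lemma 6.5 adapt it. Exact coincidences of two lattice renewal processes are studied in [9]. The ratio of expected time invested to completion probability, which we use to price a drain, is the quantity behind the rank of Sevcik [10] and the Gittins index [11]. Bounding an expected maximum by a threshold plus expected overshoots is also standard [12].

## 3. Model

### 3.1. Half-batch model

There are $n\ge2$ servers, numbered $0,\dots,n-1$. Large jobs arrive as a Poisson process of rate $\lambda\in(0,1)$, need all servers, and are served in arrival order. Their sizes are i.i.d. with mean $1$ and finite variance. Small jobs need one server and are always available. No job can be preempted.

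Small-job sizes are i.i.d. copies of $S>0$, independent of the large jobs. They have distribution function $F$, tail $\bar F=1-F$ and mean $1/\mu$. **We assume $\mathbb E[S^3]<\infty$ throughout.** Let $R$ have the equilibrium density $\mu\bar F$.

We call $F$ *nonlattice* if it is not supported on the multiples of a single number. Let $\bar h\in(0,\infty]$ be the smallest constant such that
$$F(b)-F(a)\le \bar h\int_a^b\bar F(x)\,dx\qquad\text{for all }0\le a<b.$$
If $F$ has a density, $\bar h$ is the essential supremum of the hazard rate $h=F'/\bar F$. Otherwise $\bar h=\infty$. We say that the hazard rate is *bounded* if $\bar h<\infty$.

### 3.2. Control policies

Policies are size-blind. They may randomize and may use the whole observed history, including job ages. As in [1], they are regenerative: time splits into i.i.d. cycles of finite mean length, each ending with a large-job completion that empties the system. The *level* is the number of small jobs in service.

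Call a time *open* if no large job is in service, and let $O$ be the open time in a cycle. A fraction $1-\lambda$ of all time is open. For a policy $\pi$ with small-job throughput $X^\pi$ and large-job response time $T^\pi$, define the *loss* $\varepsilon^\pi$ and the *delay* $D^\pi$ by
$$X^\pi=n\mu(1-\lambda)(1-\varepsilon^\pi),\qquad D^\pi=\mathbb E[T^\pi]-\mathbb E[T^{M/G/1}].$$
The M/G/1 queue here serves the large jobs alone. By Wald's identity, $\varepsilon^\pi$ is the fraction of open server-time that is idle.

We use the following decomposition [5, 6]. In a nonpreemptive, size-blind M/G/1 queue with nonanticipating vacations, the mean number in system equals its value without vacations plus the time-average number present while the server is not serving. If $Q(t)$ is the number of large jobs present, Little's law then gives
$$D^\pi=\frac{\mathbb E\int_{\text{open time of a cycle}}Q(t)\,dt}{\lambda\,\mathbb E[O]}.\tag{1}$$

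### 3.3. Convoy policies

The $(k,m)$-convoy policy keeps $m$ servers busy with small jobs until the $k$th large job arrives. It then starts no more small jobs, waits for those in service to finish, and serves large jobs exhaustively. A *convoy mixture* draws $(k,m)$ independently for each cycle.

For $\varepsilon\in(0,1)$, let $D^*(\varepsilon)$ be the infimum of $D^\pi$ over all policies with $\varepsilon^\pi\le\varepsilon$. This function describes the Pareto frontier. Let $D^c(\varepsilon)$ be the same infimum over convoy mixtures, and put
$$\operatorname{gap}(\varepsilon)=D^c(\varepsilon)/D^*(\varepsilon).$$

## 4. Main Results

Our first result is non-asymptotic. Let $\tau>0$ be the unique solution of $n\,\mathbb E[R\,\mathbf 1\{R>\tau\}]=\tau$.

**Theorem 4.1.** *For every $n$, $\lambda$ and $F$ as in Section 3, and every $\varepsilon\in(0,1)$,*
$$\frac{(1-\varepsilon)\tau}{5}\le D^*(\varepsilon)\le D^c(\varepsilon)\le\frac{11(1-\varepsilon)\tau}{\varepsilon}.$$
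*In particular, $\operatorname{gap}(\varepsilon)\le55/\varepsilon$.*

In the remaining results, $n$, $\lambda$ and $F$ are fixed and $\varepsilon\to0$. Implied constants may depend on the fixed parameters. Let $H_n=\sum_{i=1}^n1/i$. For independent copies $R_1,\dots,R_n$ of $R$, let
$$w_c=\mathbb E\Big[n\max_iR_i-\sum_iR_i\Big]>0.$$

**Theorem 4.2.** *Let $F$ be nonlattice. Then $D^c(\varepsilon)\sim w_c/(2n\varepsilon)$, and the following hold.*

*(a) If $F$ is exponential, then $\operatorname{gap}(\varepsilon)\to1$.*

*(b) If $F$ is not exponential and $\bar h<\infty$, then $1<\liminf\operatorname{gap}(\varepsilon)\le\limsup\operatorname{gap}(\varepsilon)<\infty$.*

*(c) If $\bar h=\infty$, then $\operatorname{gap}(\varepsilon)\to\infty$.*

*In cases (b) and (c), the $(k,n)$-convoy is strictly dominated for all large $k$. Moreover, if $\bar h<\infty$ and $\varepsilon<1/n$, then*
$$D^*(\varepsilon)\ge(1-n\varepsilon)^3\,\frac{H_n-1}{2\bar h\,\varepsilon}-\frac1{2\lambda}.\tag{2}$$
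*This bound is asymptotically exact if $h(x)\to\bar h$ as $x\to\infty$.*

The next theorem gives the largest possible improvement in case (c) for distributions that are not purely singular.

**Theorem 4.3.** *If $F$ has a nonzero absolutely continuous component, then*
$$D^*(\varepsilon)=\Omega(\varepsilon^{-1+1/n})\qquad\text{and}\qquad\operatorname{gap}(\varepsilon)=O(\varepsilon^{-1/n}).$$
*If $F$ also has an atom, then both orders are attained.*

**Theorem 4.4.** *Let $F$ be Weibull with shape $\alpha$.*

*(a) If $\alpha\ge1$, then $D^*(\varepsilon)=\Theta\big(\varepsilon^{-1}(\log(1/\varepsilon))^{-1+1/\alpha}\big)$.*

*(b) If $\alpha<1$, then $D^*(\varepsilon)=\Theta\big(\varepsilon^{-\kappa/(\kappa+1)}\big)$, where*
$$\kappa=(1+\alpha)\sum_{j=1}^{n-1}(1-\alpha)^{-j}.$$

### 4.1. Proof Overview

*Largest residual.* A large job must wait at least for the largest remaining small-job size. Theorem 4.1 charges the small jobs to the area under this process. The charge has to cover jobs that a policy starts behind a straggler.

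*Windows.* For the other theorems we remove the queue. What remains is a synchronization problem: start with $n$ free servers, run small jobs, and stop with all servers free. A rule that does this in time about $v$ with idle time about $w$ gives delay of order $v$ and loss of order $w/(nv)$.

*Trials.* Our policies wait for a favorable vector of ages, begin a drain, and abandon it if some job misses a deadline. What matters is the idle time per successful drain. An unbounded hazard rate makes this price arbitrarily small.

*Rarity of cheap drains.* Idle time $w$ shifts each server's schedule by at most $w$. A cheap drain therefore requires a near-coincidence in the uncontrolled renewal processes. For Theorem 4.4(b) the relevant scales are much smaller than $w$, so we restart this comparison each time a very small amount of idle time has been spent.

## 5. Robustness Examples

### 5.1. Weibull sizes

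The conjecture in [1, Section 5.2] is worded for decreasing hazard rates, although it follows an experiment with an increasing hazard rate. Theorem 4.4 refutes both readings, for every $n\ge2$ and every $\lambda$. At the simulated shapes $1.5$ and $0.5$, the gap has order $(\log(1/\varepsilon))^{1/3}$ and $\varepsilon^{-1/(3\cdot2^{n-1}-2)}$, respectively. This is consistent with the simulations in [1], which use short convoys and policies that ignore ages.

As $\alpha$ runs over $(0,1)$, $\kappa$ runs over $(n-1,\infty)$. Weibull distributions therefore realize every delay exponent strictly between $1-1/n$ and $1$.

### 5.2. Walltime caps and Erlang sizes

Let $S=\min(E,x_0)$, where $E$ is exponential and $x_0>0$ is a walltime limit. By Theorem 4.3, $\operatorname{gap}(\varepsilon)=\Theta(\varepsilon^{-1/n})$ however large $x_0$ is. The largest order allowed by that theorem thus occurs arbitrarily close, in total variation, to the exponential distribution.

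For an example with a bounded gap, let $n=2$ and let $S$ be the sum of two independent unit exponentials. Then $h(x)\uparrow1$ and $\mathbb P(R>x)=(1+x/2)e^{-x}$, so $w_c=11/8$. Theorem 4.2 gives $\operatorname{gap}(\varepsilon)\to11/8$.

### 5.3. Lattice sizes

The order $1/\varepsilon$ in Theorem 4.1 is necessary. Let $S$ be uniform on $\{1,2\}$, start all servers together, and keep them busy. From any integer time, they all complete jobs two units later with probability at least $2^{-n}$. Serving large jobs at such moments gives zero loss and finite delay, by Lemma 6.4.

On the other hand, the probability $u_j$ that a server starts a job at time $j$ satisfies $u_0=1$ and $u_{j+1}=1-u_j/2$. At any time, its residual therefore exceeds $1$ with probability in $[1/4,1/2]$. Two servers' residuals then differ by $1$ with probability at least $3/8$. Hence the $(k,n)$-convoy has loss $\Omega(1/k)$ and delay $\Omega(k)$, and inequality (A.1) gives $\operatorname{gap}(\varepsilon)=\Omega(1/\varepsilon)$.

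## 6. Proofs

Below, $c$ and $C$ denote positive constants that depend only on $n$ and $F$ and may change between occurrences.

### 6.1. Renewal facts and convoys

Suppose one server runs small jobs back to back from time $0$. Let $A(t)$ and $R(t)$ be the age and residual of its job at time $t$. Let $U(I)$ be the expected number of starts in $I$, counting the start at $0$. We use three standard facts [13, Chapters V and VI].

**(R1)** We have $U[t,t+x]\le U[0,x]\le2x/\mathbb E[\min(S,x)]$. The second inequality is Wald's identity for truncated sizes. Consequently,
$$\sup_t\mathbb E[R(t)^2]\le U[0,1]\sum_{j\ge0}\mathbb E[((S-j)^+)^2]<\infty.$$

**(R2)** If $F$ is nonlattice, then $A(t)$ and $R(t)$ each converge in distribution to $R$.

**(R3)** (Stone's decomposition.) If $F$ has a nonzero absolutely continuous component, then $U=U_1+U_2$, where $U_2$ is a finite measure and $U_1$ has a bounded density tending to $\mu$. Hence there is $t_0\ge1$ such that
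$$\mathbb P(A(t)\in I)\ge\frac\mu2\int_I\bar F(x)\,dx\qquad\text{whenever }t\ge t_0+\sup I.$$

Size-blindness enters in the usual way. Given the observed history at a stopping time, unstarted jobs have i.i.d. sizes. Jobs in service have independent sizes, with the law of $(S\mid S>a)$ at age $a$. If $F$ has a density, a job of age $a$ completes with intensity $h(a)$, and almost surely no two jobs complete together. A completion occurs *at level $m$* if $m$ jobs are in service just before it.

**Proposition 6.1.** *Under the $(k,n)$-convoy, let $t=k/\lambda$, let $M$ be the largest residual at the $k$th arrival, and let $u\ge t$ be the mean small-job work per server in a cycle. The loss and delay satisfy*
$$1-\varepsilon_k=\frac{u}{t+\mathbb E[M]},\qquad D_k=\frac{\frac{t(k-1)}{2\lambda}+t\,\mathbb E[M]+\frac12\mathbb E[M^2]}{t+\mathbb E[M]}.$$
*The loss and delay of a mixture are the averages of those of its components, weighted by their shares of open time. If $F$ is nonlattice, then $0<\varepsilon_k\to0$ and $\varepsilon D^c(\varepsilon)\to w_c/(2n)$.*

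The proof is in Appendix A.

### 6.2. Windows

A *window rule* is a size-blind, possibly randomized rule for running small jobs. It begins with all servers free, starts at least one job at time $0$, and stops at a time $V$ when all servers are free. We require $\mathbb E[V]<\infty$. Its *waste* $W$ is the idle server-time in $[0,V]$. A window is *full* if it reaches level $n$, and we write $f$ for the probability of this event.

**Lemma 6.2.** *If $\varepsilon^\pi\le\varepsilon<1/n$, then there is a window rule with $f>0$ and*
$$\mathbb E[W]\le n\varepsilon\,\mathbb E[V],\qquad D^\pi\ge(1-n\varepsilon)^3\,\frac{\mathbb E[V]}{2f}-\frac1{2\lambda}.$$

*Proof.* Under $\pi$, begin a window at the first small-job start since the last large-job service, and end it when the next large job starts. The number $\nu$ of windows in a cycle is at most the number of large jobs, so $0<\mathbb E[\nu]<\infty$.

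Choose $j$ with probability $\mathbb P(\nu\ge j)/\mathbb E[\nu]$, and take the $j$th window conditioned on its existence. Its existence is decided when it begins, so the sizes and arrivals inside it are fresh. This defines a window rule, with the earlier history and the arrivals acting as randomization.

Let $\theta=\mathbb E[\nu]\,\mathbb E[V]/\mathbb E[O]\le1$. All servers are idle during open time outside windows, so
$$1-\varepsilon^\pi=\theta\Big(1-\frac{\mathbb E[W]}{n\,\mathbb E[V]}\Big).$$
Thus $\theta\ge1-\varepsilon$ and $\mathbb E[W]\le n\varepsilon\,\mathbb E[V]$.

Let $N(t)$ count large arrivals in the first $t$ time units of the window, and let $N=N(V)$. The Poisson compensation formula gives
$$\mathbb E[N]=\lambda\,\mathbb E[V],\qquad \lambda\,\mathbb E\int_0^VN(t)\,dt=\tfrac12\mathbb E[N(N-1)].$$
The time spent at level $n$ is at least $V-W$, and only full windows contain such time. Hence $\mathbb E[N\mathbf 1\{\text{full}\}]\ge\lambda(1-n\varepsilon)\mathbb E[V]>0$. By Cauchy–Schwarz,
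$$\mathbb E[N^2]\ge\lambda^2(1-n\varepsilon)^2\,\mathbb E[V]^2/f.$$
Every large job that arrives in a window waits until the window ends. So (1) gives $D^\pi\ge\theta\,\mathbb E[N^2-N]/(2\lambda^2\mathbb E[V])$, and the claim follows. ∎

**Corollary 6.3.** *Let $\varepsilon\le1/(2n)$ and $w=n\varepsilon v>0$. If every window rule satisfies $\mathbb P(W\le w,\,V\le v)\le1-\gamma$, then $D^*(\varepsilon)\ge\gamma v/32-1/(2\lambda)$.*

*Proof.* For the rule in Lemma 6.2, Markov's inequality gives $\gamma\le\mathbb E[W]/w+\mathbb E[V]/v\le2\mathbb E[V]/v$. Substitute this into the delay bound and use $f\le1$. ∎

**Lemma 6.4.** *Every window rule with $\mathbb E[V^2]<\infty$ yields a policy with loss $\mathbb E[W]/(n\mathbb E[V])$ and delay $\mathbb E[V^2]/(2\mathbb E[V])$.*

*Proof.* Run independent copies of the rule, independently of the arrivals. After each copy, serve any large jobs exhaustively. Each copy contributes $\lambda\mathbb E[V^2]/2$ to the numerator of (1), and Wald's identity gives both formulas. ∎

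For lower bounds, we give each server its own i.i.d. list of sizes in advance. This does not change the law of a window. A server's *free process* runs its list back to back from time $0$, and its *points* are the start times in that process. Each actual start or completion lags its free counterpart by that server's idle time so far.

### 6.3. Trials

A *trial* is specified by open age intervals $I_j\subset(0,\infty)$ on which $\bar F>0$, and deadlines $e_j\in[\sup I_j,\infty]$, for $j=1,\dots,n-1$. It can be launched when server $0$ completes a job and each server $j\ge1$ has a job of age $a_j\in I_j$.

No jobs start during the trial. It *succeeds* if every job $j$ completes by age $e_j$. It is abandoned as soon as some job reaches its deadline without completing.

Define
$$s_j(a)=\mathbb P(S\le e_j\mid S>a),\qquad z_j(a)=\mathbb E[\min(S,e_j)-a\mid S>a],\qquad\sigma_j=\inf_{I_j}s_j.$$
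The trial has *price at most $w$* if, for all admissible ages, its expected waste is at most $w\prod_js_j(a_j)$.

If $\sigma_j>0$ and $z_j\le r_js_j$ on $I_j$, then
$$\text{price}\ \le\ n\sum_{j=1}^{n-1}\frac{r_j}{\prod_{i<j}\sigma_i}.\tag{3}$$
To see this, let $Z_j$ be the time until job $j$ completes or reaches its deadline. The trial lasts at most
$$\sum_jZ_j\,\mathbf 1\{\text{all jobs }i>j\text{ meet their deadlines}\}.$$
Indeed, a successful trial lasts $\max_jZ_j$. A failed trial is over by time $Z_j$, where $j$ is the largest index that misses its deadline. By independence, the sum has mean at most $\sum_jr_j\prod_{i\ge j}s_i(a_i)$, which proves (3).

**Lemma 6.5.** *Suppose a trial has price at most $w$, and that for some $\ell\ge1$,*
$$\prod_{j=1}^{n-1}\Big(\sigma_j\inf_{t\ge\ell}\mathbb P(A(t)\in I_j)\Big)\ge p>0.$$
*Then, with $v=w/(n\varepsilon)$,*
$$D^*(\varepsilon)\le\frac{(v+C\ell/p)^2}{2v}.$$
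*In particular, if $F$ is nonlattice, any fixed trial with all $\sigma_j>0$ and price at most $w$ gives $\limsup\varepsilon D^*(\varepsilon)\le w/(2n)$.*

*Proof.* We construct a window rule that keeps all servers busy except during trials. It runs for time $v$ and then proceeds in rounds:

1. Wait until all jobs in service at the start of the round have completed.
2. Wait a further time $\ell$.
3. Wait for the next completion on server $0$, and inspect the other ages.
4. If they lie in the intervals $I_j$, launch the trial. Stop if it succeeds. In all other cases, refill the free servers and begin a new round.

Let $\mathcal G_k$ contain the history at the start of round $k$, together with the sizes of the jobs then in service. Given $\mathcal G_k$, the servers run independent renewal processes from known starting times until the inspection. The inspection time depends only on server $0$. Conditioning also on that time, the other servers' age–residual pairs are independent and distributed as $(A(t_j),R(t_j))$ for some $t_j\ge\ell$. So each round succeeds with conditional probability at least $p$.

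The expected waste of a round is at most $w$ times its success probability. Exactly one round succeeds, so $\mathbb E[W]\le w$.

Let $M_k$ be the length of step 1 in round $k$, taken to be $0$ if that round is not reached. Let $Y_k$ be the length of steps 2–4 of round $k$, plus $M_{k+1}$. The trial lasts at most the largest residual at the inspection. Also, $M_{k+1}$ is at most that residual plus the sum of $n$ fresh sizes. By (R1), $\mathbb E[M_1^2]\le C$ and $\mathbb E[Y_k^2\mid\mathcal G_k]\le C\ell^2$.

Round $k$ is reached with probability at most $(1-p)^{k-1}$. Minkowski's inequality therefore gives
$$\|V-v\|_2\le C+C\ell\sum_{k\ge1}(1-p)^{(k-1)/2}\le C\ell/p.$$
Since $V\ge v$, Lemma 6.4 gives loss at most $\varepsilon$ and the stated delay. For the last assertion, (R2) supplies $\ell$ and $p$ that do not depend on $\varepsilon$. ∎

### 6.4. Proof of Theorem 4.1

The definition of $\tau$ gives $\mathbb P(R>\tau)\le1/n\le1/2$. Therefore
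$$\mathbb E[\min(S,\tau)]\ge\frac1{2\mu},\qquad\tfrac12\mathbb E[(S^2-\tau^2)^+]=\int_\tau^\infty x\bar F(x)\,dx=\frac{\tau}{n\mu}.\tag{4}$$

*Lower bound.* Fix a policy. Let $M(t)$ be the largest residual among the small jobs in service, or $0$ if there are none. Let $B=\mathbb E\int M(t)\,dt$, with the integral over one cycle. A large job arriving at time $t$ waits through at least $M(t)$ open time. By Poisson compensation and (1), $D^\pi\ge B/\mathbb E[O]$.

Order simultaneous starts arbitrarily. Let $K_1$ count the small jobs in a cycle for which $M\le\tau$ just before the start, and let $K_2$ count the rest. A job's size is independent of its class.

The process $M^2/2$ decreases at rate $M$. It jumps by $(S^2-M^2)^+/2$ when a job of size $S$ starts, and it is zero at both ends of a cycle. So $\int M\,dt$ equals the sum of these jumps, and (4) gives
$$B\ge\mathbb E[K_1]\,\frac{\tau}{n\mu}.$$

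While a job of the second class has age $y<\tau$, we have $M>\tau-y$. At most $n$ jobs run at once, so
$$nB\ge\mathbb E[K_2]\ \mathbb E\int_0^{\min(S,\tau)}(\tau-y)\,dy\ge\mathbb E[K_2]\,\frac{\tau}{4\mu}.$$
Thus $n\mu(1-\varepsilon^\pi)\mathbb E[O]=\mathbb E[K_1+K_2]\le5n\mu B/\tau$, which gives $D^\pi\ge(1-\varepsilon^\pi)\tau/5$.

*Upper bound.* By (R1) and (4), $U[0,\tau]\le4\mu\tau$. Group the possible start times of the job in service at time $s$ into intervals of length $\tau$. This gives
$$\mathbb E[(R(s)-2\tau)^+]\le4\mu\tau\sum_{j\ge2}\mathbb E[(S-j\tau)^+]\le4\mu\int_\tau^\infty\mathbb E[(S-y)^+]\,dy=4\,\mathbb E[(R-\tau)^+]\le\frac{4\tau}n.$$
In the notation of Proposition 6.1, it follows that $\mathbb E[M]\le6\tau$. A cycle contains $n\mu u$ small jobs on average, and $M$ is at most their largest size. So (4) also gives $\mathbb E[M^2]/2\le\tau^2/2+u\tau$.

Take $k=\lceil6\lambda\tau/\varepsilon\rceil$. Then $u\ge t\ge6\tau/\varepsilon>(k-1)/\lambda$. Hence $\varepsilon_k\le\mathbb E[M]/t\le\varepsilon$, and
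$$\frac{D_k}{1-\varepsilon_k}\le\frac{3\tau}\varepsilon+6\tau+\frac{\tau}{12}+\tau\le\frac{11\tau}\varepsilon.$$
The $(1,0)$-convoy has loss $1$ and delay $0$. Mixing with it raises the loss to exactly $\varepsilon$ without changing this ratio. ∎

### 6.5. Proof of Theorem 4.2

Proposition 6.1 gives the asymptotics of $D^c$.

*The lower bound (2).* Suppose $\bar h<\infty$. Let $V_m$ be the time a window spends at level $m$. A full window has a completion at each level $m=1,\dots,n$, and the completion intensity at level $m$ is at most $m\bar h$. Hence $f\le m\bar h\,\mathbb E[V_m]$, and
$$\mathbb E[W]\ge\sum_{m=1}^n(n-m)\,\mathbb E[V_m]\ge f\,\frac{n(H_n-1)}{\bar h}.$$
For the rule in Lemma 6.2, this yields $\mathbb E[V]/f\ge(H_n-1)/(\bar h\varepsilon)$, which proves (2). It also proves the upper bound on the gap in (b). For exponential sizes, $\bar h=\mu$ and $w_c=n(H_n-1)/\mu$, so (a) follows.

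*Strict improvement in (b).* Since $\bar h<\infty$, $F$ has a density. Let $J=\{a>0:\bar F(a)>0\}$. For $a\in J$, let $S_a$ have the law of $(S-a\mid S>a)$, with distribution function $F_a$. Put
$$g(x)=n\max_jx_j-\sum_jx_j,\qquad G(a_1,\dots,a_{n-1})=\mathbb E[g(S_{a_1},\dots,S_{a_{n-1}})],$$
where the residuals are independent. Then $G$ is the expected waste of a trial with infinite deadlines. It is continuous on $J^{n-1}$ by dominated convergence.

In the definition of $w_c$, condition on the smallest $R_i$. This gives
$$w_c=n\int_0^\infty\mu\bar F(t)\int_{(0,\infty)^{n-1}}g(x)\prod_j\mu\bar F(t+x_j)\,dx\,dt.$$
Substituting $\bar F(t+x)=\int_t^\infty\bar F(a)F_a'(x)\,da$, we obtain
$$w_c=\int_{J^{n-1}}G(a)\cdot n\,\mathbb P\big(R<\min_ja_j\big)\prod_j\mu\bar F(a_j)\,da.$$
The weight multiplying $G$ is a strictly positive probability density. So if $G$ is not constant, there is a box $\prod_jI_j$ on which $G\le w$ for some $w<w_c$. Lemma 6.5, with infinite deadlines, then gives $\liminf\operatorname{gap}(\varepsilon)\ge w_c/w>1$.

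It remains to show that a constant $G$ forces $F$ to be exponential. If $n=2$, then $G(a)=\mathbb E[S_a]$. If $n\ge3$, use
$$G(a)=\int_0^\infty\Big(1-n\prod_jF_{a_j}(x)+\sum_jF_{a_j}(x)\Big)dx.$$
Setting all coordinates after the second equal to $y$, constancy gives
$$0=G(a,a,y,\dots)+G(b,b,y,\dots)-2G(a,b,y,\dots)=-n\int_0^\infty(F_a-F_b)^2F_y^{\,n-3}\,dx.$$
Taking $y=a$ and then $y=b$ shows that $F_a=F_b$. In either case, $\mathbb E[S_a]$ is a constant $m_0$ on $J$. Thus $\int_a^\infty\bar F=m_0\bar F(a)$, so $\bar F(a)=e^{-a/m_0}$ on $J$. Continuity of $F$ forces $J=(0,\infty)$.

*Exactness of (2).* If $h(x)\to\bar h<\infty$, then $S_a$ converges to an exponential of rate $\bar h$ as $a\to\infty$, with uniformly exponential tails. Hence
$$G(a,\dots,a)\to\frac{nH_{n-1}-(n-1)}{\bar h}=\frac{n(H_n-1)}{\bar h}.$$
Apply Lemma 6.5 to a small box around $(a,\dots,a)$, and let $a\to\infty$.

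*Case (c).* Fix $r>0$. Since $\bar h=\infty$, there are $0\le b<e$ with
$$\int_b^e\bar F(x)\,dx<r\,(F(e)-F(b)).$$
By right-continuity, this remains true with $b$ replaced by any $a$ in a short interval $I=(b,b+\eta)$, and $F(e)-F(a)$ stays bounded away from zero there. With deadline $e$, this interval has $z\le rs$ and $\sigma>0$.

Given $w>0$, choose such pairs $(I_j,e_j)$ successively for $j=1,\dots,n-1$, using $r_j=wn^{-2}\prod_{i<j}\sigma_i$. By (3), the price is at most $w$. Lemma 6.5 gives $\limsup\varepsilon D^*(\varepsilon)\le w/(2n)$. Since $w$ is arbitrary, (c) follows.

Finally, in cases (b) and (c), $D_k\ge D^c(\varepsilon_k)>D^*(\varepsilon_k)$ for all large $k$. These convoys are therefore strictly dominated. ∎

### 6.6. Proof of Theorem 4.3

The distribution is nonlattice, so $D^c(\varepsilon)=\Theta(1/\varepsilon)$. It suffices to bound $D^*$.

*Lower bound.* Let $q>0$ be the mass of the absolutely continuous component. Take $w\le1$, and suppose a window has $W\le w$ and $V\le v$. Each server's total work lies in $[V-w,V]$, so every free process has a point in that interval.

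The length $V$ is at least the smallest of the $n$ first sizes. Except on an event of probability at most $nF(w)=o(1)$, we thus have $V>w$, and these points are positive. Fix $t_1\ge1$ and consider two cases.

If $V\le t_1+2$, the free processes of servers $0$ and $1$ have points in $(0,t_1+2]$ within distance $w$ of each other. As $w\downarrow0$, the probability of this decreases to the probability that they share a point there. That limit is at most $1-q$. Indeed, with probability $q$ the first size on server $0$ comes from the absolutely continuous component, and then a shared positive point has probability zero.

If $V>t_1+2$, all free processes have a point in one interval $J_j=[jw,(j+2)w)$ with $t_1\le jw\le v$. By independence and (R3), this has probability at most
$$\sum_jU(J_j)^n\le2^n\sum_j\big(U_1(J_j)^n+U_2(J_j)^n\big)\le Cvw^{n-1}+\big(4\,U_2[t_1,\infty)\big)^n.$$
Choose $t_1$ large, and take $v=c_0w^{-(n-1)}$ with $c_0$ small, so that this is at most $q/4$.

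For all small $w$, every window rule now has $\mathbb P(W\le w,\,V\le v)\le1-q/2$. Corollary 6.3, with $w^n=nc_0\varepsilon$, gives $D^*(\varepsilon)=\Omega(\varepsilon^{-1+1/n})$.

*Upper bound.* Suppose $F$ has an atom of mass $\beta$ at $x_0$. Use the trial with $I_j=(x_0-\delta,x_0)$ and $e_j=x_0$. Then $\sigma_j\ge\beta$ and $z_j\le\delta$, so (3) gives price at most $C\delta$. By (R3), Lemma 6.5 applies with a fixed $\ell$ and $p=c\delta^{n-1}$. With $\delta=\varepsilon^{1/n}$, both $v$ and $1/p$ have order $\varepsilon^{-1+1/n}$. ∎

### 6.7. Proof of Theorem 4.4

Rescaling small-job sizes only rescales $V$ and $W$. We may therefore take $\bar F(x)=e^{-x^\alpha}$ and $h(x)=\alpha x^{\alpha-1}$. The case $\alpha=1$ follows from Theorem 4.2.

#### 6.7.1. Increasing hazard rate

Let $\alpha>1$ and $\Lambda=\log(1/\varepsilon)$.

For the upper bound, put $b=(\Lambda/(4n))^{1/\alpha}$, $I_j=(b,b+1)$ and $e_j=\infty$. Since $h$ increases, $z_j\le1/h(b)$, so the price is at most $w=n^2/h(b)$. By (R3), for small $\varepsilon$ we may take
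$$\ell=t_0+b+1,\qquad p=c\,e^{-(n-1)(b+1)^\alpha}\ge c\sqrt\varepsilon.$$
Then $\ell/p=o(v)$ in Lemma 6.5, which gives $D^*(\varepsilon)=O(\varepsilon^{-1}\Lambda^{-1+1/\alpha})$.

For the lower bound, put $b=(2\Lambda)^{1/\alpha}$, $w=1/(4h(b))$ and $v=w/(n\varepsilon)$. The probability that some free process starts a job larger than $b$ by time $v$ is at most $nU[0,v]\,\varepsilon^2=o(1)$.

Outside this event, a window with $V\le v$ has its last completion at level $1$ and at age at most $b$. The time spent at level $1$ before the waste exceeds $w$ is at most $w$. The expected number of such completions in that time is therefore at most $h(b)w=1/4$. So $\mathbb P(W\le w,\,V\le v)\le1/2$ for small $\varepsilon$, and Corollary 6.3 completes the proof of (a).

#### 6.7.2. Decreasing hazard rate: the construction

Let $\alpha<1$. For small $w$, define scales $d_0>d_1>\dots>d_{n-1}$ by $d_j=w^{(1-\alpha)^{-j}}$. They satisfy
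$$d_j^{1-\alpha}=d_{j-1},\qquad\prod_{i=1}^jd_i^\alpha=\frac{d_j}w,\qquad\prod_{j=1}^{n-1}d_j^{1+\alpha}=w^\kappa.\tag{5}$$

Use the trial with $I_j=(d_j,2d_j)$ and $e_j=3d_j$. Then $\sigma_j\ge cd_j^\alpha$ and $z_j\le2d_j$, so we may take $r_j=Cd_{j-1}$. By (5), each term in (3) is at most $Cw$. By (R3), Lemma 6.5 applies with a fixed $\ell$ and $p=cw^\kappa$. Taking $w=\varepsilon^{1/(\kappa+1)}$ gives $D^*(\varepsilon)=O(\varepsilon^{-\kappa/(\kappa+1)})$.

#### 6.7.3. Decreasing hazard rate: the lower bound

Fix $c_0\in(0,1)$ and a window rule, and let
$$\mathcal E=\{W\le c_0w,\ V\le c_0w^{-\kappa}\}.$$
We prove that
$$\mathbb P(\mathcal E)\le Cc_0+o(1)\qquad\text{as }w\to0,\tag{6}$$
uniformly over rules and with $C$ independent of $c_0$. We can then choose $c_0$ so that $\mathbb P(\mathcal E)\le1/2$ for small $w$. Corollary 6.3, with $n\varepsilon=w^{\kappa+1}$, then gives the lower bound in (b).

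Let $\xi$ be the earliest of $V$, $c_0w^{-\kappa}$, and the time at which the accumulated waste first exceeds $c_0w$. On $\mathcal E$ we have $\xi=V$.

If a window is not full, then $W\ge V$, and $V$ is at least the smallest of the $n$ first sizes. Such windows contribute at most $nw^\alpha=o(1)$ to $\mathbb P(\mathcal E)$.

In a full window, consider the last completion at level $n$. The level stays below $n$ afterwards. Call the other $n-1$ jobs then in service the *final jobs*. Number them in reverse order of completion, and let $x_1,\dots,x_{n-1}$ be their sizes.

**Step 1: the final jobs must be short.** Suppose $\mathcal E$ occurs and $j$ is the least index with $x_j>d_j$. Then final job $j$ completes by time $\xi$, at a level below $n$ and at an age above $d_j$. At that moment, $j-1$ other jobs in service have sizes at most $d_1,\dots,d_{j-1}$.

At most $c_0w$ time is spent below level $n$ by time $\xi$. Since $h$ decreases, the expected number of completions in that time at ages above $d_j$ is at most
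$$n\,h(d_j)\,c_0w\le\frac{nc_0w}{d_{j-1}}.$$
For all $a$ and $x$, we have $\mathbb P(S\le x\mid S>a)\le F(x)\le x^\alpha$. Given the history at one of these completions, the probability that $j-1$ other jobs in service are short enough is therefore at most
$$n^{j-1}\prod_{i=1}^{j-1}d_i^\alpha=n^{j-1}\,\frac{d_{j-1}}w.$$
Multiplying and summing over $j$, this case contributes at most $Cc_0$.

**Step 2: short jobs rarely coincide.** In the remaining case, some server completes a job by time $\xi$ while the others run jobs of sizes at most $d_1,\dots,d_{n-1}$. At the cost of a factor $n!$, we may fix the roles: server $0$ completes a job while each server $j\ge1$ runs a job of size at most $d_j$. Call this a *coincidence*.

Put $d=d_{n-1}$. Cut $(0,\xi]$ into *epochs* at the times when the accumulated waste first reaches $d,2d,\dots$. There are at most $1+c_0w/d$ epochs, and each contains waste at most $d$.

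Let $s$ be a stopping time at the start of or inside an epoch. In the *free continuation* from $s$, each server finishes its current job, if any, and then runs the rest of its list back to back. Given the history at $s$, the continuations are independent delayed renewal processes. Until the epoch ends, actual starts and completions lag those of the continuation by between $0$ and $d$.

Measure time from $s$. Suppose a coincidence occurs at time $t'>0$ in the same epoch. Then the continuation of server $0$ has a completion at some $t\in[t'-d,t']$. For each $j\ge1$, the continuation of server $j$ has a job of size at most $d_j$ that satisfies one of the following:

- it is the first job of the continuation, and $t\le2d_j$;
- it is a later job, and it starts in $[t-2d_j,\,t+d_j]$.

At any age $a\ge0$, the residual size has density $h(a+t)\bar F(a+t)/\bar F(a)\le h(t)$. The mean density of completions in a continuation is therefore at most
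$$\bar u(t)=\sum_{k\ge1}h^{*k}(t)=\sum_{k\ge1}\frac{\Gamma(1+\alpha)^k\,t^{k\alpha-1}}{\Gamma(k\alpha)},$$
where we set $\bar u(t)=0$ for $t\le0$. This function is integrable on $[0,4]$ and bounded on $[1,4]$.

Take $w$ small enough that $d_1\le1/4$. For a given $t\le3$, server $j$ meets the condition above with probability at most
$$d_j^\alpha\Big(\mathbf 1\{t\le2d_j\}+\int_{t-2d_j}^{t+d_j}\bar u(y)\,dy\Big).$$
This is always at most $Cd_j^\alpha$, and it is at most $Cd_j^{1+\alpha}$ when $t\ge3/2$. Multiply over $j$, integrate against the completion density of server $0$, and use (5). Given the history at $s$, we obtain
$$\mathbb P\big(\text{coincidence in }(s,s+2]\text{ within the epoch}\big)\le Cd/w,\tag{7}$$
$$\mathbb P\big(\text{coincidence in }(s+2,s+3]\text{ within the epoch}\big)\le Cw^\kappa.\tag{8}$$

Apply (7) at the start of each epoch. Apply (8) at the start of each epoch and after each further unit of time while the epoch lasts. These applications cover $(0,\xi]$. The number of applications of (8) is at most the number of epochs plus $c_0w^{-\kappa}$. Since $w^\kappa\le d/w$ by (5), the probability of a coincidence by time $\xi$ is at most
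$$C\Big(1+\frac{c_0w}d\Big)\frac dw+Cc_0\le Cc_0+o(1).$$
This proves (6), and with it Theorem 4.4. ∎

## 7. Conclusion

For size-blind policies and sizes with a finite third moment, convoy mixtures are within a factor $55/\varepsilon$ of the optimal delay at throughput loss $\varepsilon$. Near maximum throughput and among nonlattice distributions, they are asymptotically optimal only for exponential sizes, and order-optimal only for bounded hazard rates. When sizes have an absolutely continuous component, the largest possible improvement has order $\varepsilon^{-1/n}$, and a walltime cap on exponential jobs produces it.

Several questions remain. We have not optimized the constant $55$, or found the leading constant of the optimal delay for every bounded hazard rate. Our asymptotic results fix $n$, and the trials wait for events that become very rare as $n$ grows. The improvement available when $n$ and $1/\varepsilon$ grow together is not determined here.

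## References

[1] Z. Wang, I. Grosof. Pareto-optimal scheduling in the half-batch multiserver-job model. arXiv:2607.08999, 2026.

[2] S. T. Maguluri, R. Srikant. Scheduling jobs with unknown duration in clouds. *IEEE/ACM Transactions on Networking* 22, 2014.

[3] K. Psychas, J. Ghaderi. On non-preemptive VM scheduling in the cloud. arXiv:1807.00851, 2018.

[4] Z. Chen, A. Anggraito, D. Olliaro, A. Marin, M. Ajmone Marsan, B. Berg, I. Grosof. Improving nonpreemptive multiserver job scheduling with Quickswap. arXiv:2509.01893, 2025.

[5] S. W. Fuhrmann, R. B. Cooper. Stochastic decompositions in the M/G/1 queue with generalized vacations. *Operations Research* 33(5), 1985.

[6] J. G. Shanthikumar. On stochastic decomposition in M/G/1 type queues with generalized server vacations. *Operations Research* 36(4), 1988.

[7] O. Kella. The threshold policy in the M/G/1 queue with server vacations. *Naval Research Logistics* 36, 1989.

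[8] T. Lindvall. *Lectures on the Coupling Method*. Wiley, 1992.

[9] K. S. Alexander, Q. Berger. Local asymptotics for the first intersection of two independent renewals. arXiv:1603.05531, 2016.

[10] K. C. Sevcik. Scheduling for minimum total loss using service time distributions. *Journal of the ACM* 21, 1974.

[11] J. C. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society, Series B* 41, 1979.

[12] T. L. Lai, H. Robbins. Maximally dependent random variables. *Proceedings of the National Academy of Sciences* 73, 1976.

[13] S. Asmussen. *Applied Probability and Queues*, 2nd ed. Springer, 2003.

## Appendix A. Convoy policies

*Proof of Proposition 6.1.* The formulas extend those of [1, Proposition 6.1] to general sizes. The open time in a cycle has mean $t+\mathbb E[M]$, which gives the formula for $\varepsilon_k$. Before the $k$th arrival, the integral of $Q$ has mean $k(k-1)/(2\lambda)$. During the drain, it has mean $k\mathbb E[M]+\lambda\mathbb E[M^2]/2$. Equation (1) now gives $D_k$. Loss and delay are both expected cycle totals divided by $\mathbb E[O]$, which proves the claim about mixtures.

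Suppose $S$ is not constant. Then every $\varepsilon_k$ is positive, because with positive probability the first jobs on two servers have different sizes and both outlast the $k$th arrival. A $(k,m)$-convoy with $m<n$ has loss at least $1/n$.

Fix $K\ge2$ and let $c_K=\min(1/n,\varepsilon_1,\dots,\varepsilon_{K-1})>0$. Consider a mixture with delay $D$ and loss at most $\varepsilon<c_K$. Let $\theta_k$ be the share of open time of the $(k,n)$-convoy. Then $\sum_{k\ge K}\theta_k\ge1-\varepsilon/c_K$, and Cauchy–Schwarz gives
$$\varepsilon D\ge\Big(\sum_{k\ge K}\theta_k\sqrt{\varepsilon_kD_k}\Big)^2\ge\Big(1-\frac{\varepsilon}{c_K}\Big)^2\inf_{k\ge K}\varepsilon_kD_k.\tag{A.1}$$

Now let $F$ be nonlattice. The time of the $k$th arrival is independent of the small jobs and tends to infinity with $k$. By (R2), the $n$ residuals at that time converge jointly to independent copies of $R$. By (R1), their second moments are bounded. Hence
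$$\varepsilon_k\sim\frac{\lambda w_c}{nk},\qquad D_k\sim\frac k{2\lambda}.$$
The smallest $k$ with $\varepsilon_k\le\varepsilon$ has $\varepsilon_k\sim\varepsilon$, so $\limsup\varepsilon D^c(\varepsilon)\le w_c/(2n)$. Letting $\varepsilon\to0$ and then $K\to\infty$ in (A.1) gives the matching lower bound. ∎
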